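# A Cut-Set Theorem for Continual Mean Estimation Under User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users contribute samples to a stream of length $T$ in an arbitrary order, and an estimate of the population mean is published at every step under pure user-level differential privacy (DP). We characterize, for every arrival pattern, which error curves can be attained. The answer is an explicit family of inequalities, one for each set of accuracy requirements. Every $\varepsilon$-DP algorithm obeys them up to an absolute constant. Conversely, whenever they hold, one algorithm attains the curve, losing only a factor $O(\log\log T)$ in the error and $O((\log\log T)^4)$ in $\varepsilon$. If the arrival pattern is not known in advance, a further factor $\sqrt{\log(1/\varepsilon)}$ appears, and we show that it cannot be avoided. The characterization also holds for $d$ means that share the same users, with $\log(d\log T)$ in place of $\log\log T$. One consequence is that, with unequal contributions, continual release of a single Bernoulli mean can be a factor $T^{\Omega(1)}$ less accurate than single release.

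## 1 Introduction

A service that keeps a statistic up to date draws on the same people many times. Some contribute constantly, some in bursts, and most hardly at all. User-level privacy gives each of them one budget for the lifetime of the service. Accuracy bought with one group of users today is therefore unavailable tomorrow, unless others have arrived in the meantime.

George, Ramesh, Singh and Tyagi [GRST24] formulated this problem for the mean of a Bernoulli stream. Let $M_t$ be the largest number of samples from one user by time $t$. Their algorithm has error $\tilde O(1/\sqrt t+\sqrt{M_t}/t\varepsilon)$ whenever a *diversity condition* holds, and it is nearly optimal at times when all users have contributed equally. They asked whether the diversity condition can be weakened, what is optimal for unequal contributions, and whether the excess samples of a few heavy users should be discarded. We answer these questions by finding a diversity condition that is both necessary and sufficient, up to the factors stated above.

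### 1.1 Problem formulation and some heuristics

Consider one unknown mean $\mu$, and let $m_u(t)$ count the samples of user $u$ up to time $t$. No algorithm is best at all times, since the whole budget could be spent on any one of them. The object to determine is the set of attainable error curves. We describe a curve by *requests*: request $r$ asks for error $\alpha_r$ by time $t_r$, and the values $\alpha_r$ decrease geometrically.

Single-release bounds do not determine this set. With $N$ requests, they show that each request must be feasible on its own with budget $\varepsilon$, and that feasibility with budget $\varepsilon/N$ is enough. Even for $N=O(\log T)$, this gap can be worth a power of $T$ in the error.

To see what the answer should be, fix a set $J$ of requests. Meeting them reveals about $|J|$ digits of $\mu$, each by its deadline. The information about these digits that user $u$ delivers on time is roughly
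$$z_u(J)=\sum_{r\in J}\alpha_r^2\,m_u(t_r).$$
The digits move the law of these samples by about $\min\{1,\sqrt{z_u(J)}\}$ in total variation, and privacy lets through at most $\varepsilon$ times this amount. So we expect to need
$$\sum_u \min\Big\{z_u(J),\ \varepsilon\sqrt{z_u(J)},\ \varepsilon\Big\}\ \gtrsim\ |J|\qquad\text{for every set } J. \tag{1}$$

### 1.2 Summary of contributions

We show that these cut-set inequalities are the only obstruction. We allow $d$ unknown means, with each sample informing one of them. Let $N=O(d\log T)$ bound the number of requests, and put $\ell=\ln(8N/\delta)$.

**Main Result** (Theorems 3.4 and 5.1). *Fix any arrival pattern, any requests and any $\varepsilon>0$.*

- *If some user-level $\varepsilon$-DP algorithm meets each request with probability $2/3$, then (1) holds.*
- *If (1) holds, our algorithm meets all requests simultaneously within a factor $O(\ell)$, with probability $1-\delta$. It is pure $O(\varepsilon\ell^4)$-DP if it is told the pattern and the requests in advance. It is pure $O\big(\varepsilon\ell^3(\ell+\sqrt{\ln(1+1/\varepsilon)})\big)$-DP if it learns them as they occur.*

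Thus a single algorithm competes, on every pattern, with every algorithm designed for that pattern. Three further results complete the picture.

- The factor $\sqrt{\ln(1/\varepsilon)}$ is necessary when future arrivals are unknown (Theorem 5.2).
- Capping the $\Theta(1/\varepsilon)$ heaviest users costs only a constant in (1) (Section 4).
- The near-equivalence of continual and single release in [GRST24] fails for unequal contributions, where the gap can be $T^{\Omega(1)}$ (Corollary 5.3).

### 1.3 Prior Work

Continual release originates in [DNPR10, CSS11]. After [GRST24], Kalinin et al. [KNRL26] improved continual mean estimation under approximate DP, assuming separated participations or a diversity condition like that of [GRST24]. Dong, Luo and Yi [DLY23] give instance-specific user-level guarantees for empirical counts and sums. Polynomial gaps between continual and single release are known for high-dimensional tasks on worst-case data [JRSS23].

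For a single release, user-level mean estimation was studied in [LSA+21]. Cummings et al. [CFMT22] treat unequal contributions, and prove optimality up to logarithms among unbiased estimators. Krichene et al. [KJS+23] divide users' Rényi budgets among tasks, with guarantees for random user–task graphs. We know of no earlier characterization of the errors that are jointly attainable over time.

Our proofs borrow several ideas. The lower bound uses the coupling method [ASZ21] and a split between statistical and total variation distance, as in private hypothesis testing [CKM+19]. Theorem 5.2 uses fingerprinting [BUV14, DSS+15]. Our allocation rule is analyzed by a halving argument in the style of online load balancing [ANR95].

We also need square-root composition, which ordinarily requires approximate DP [DRV10]. Under pure DP, such savings are known for one-shot estimation [BKSW19] and in the local model [OWW22]. The general extension theorem [BCSZ18] does not give an online algorithm, and a similar online difficulty arises in robust estimation [KDXL24]. Our construction is inspired by individual privacy filters [FZ21] and by the bounded pairwise comparisons of $\rho$-Bayes estimation [BB20].

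### 1.4 Organization

Section 2 fixes the model. Section 3 develops the algorithm, and Section 4 applies it. Section 5 contains the lower bounds, and Section 6 lists what remains open. Proofs not given in the text are in the appendices.

## 2 Preliminaries

### 2.1 Problem setup

At time $t\in[T]$, user $u_t\in[n]$ contributes a sample $x_t\sim\mathrm{Ber}(\mu_{i_t})$ of coordinate $i_t\in[d]$. The samples are independent, and $\mu\in[0,1]^d$ is unknown. The algorithm then outputs $\hat\mu_t\in[0,1]^d$ before seeing later samples. The setting of [GRST24] is $d=1$. The sequence $(u_t,i_t)_{t\in[T]}$ is the *arrival pattern*, and $m_{u,i}(t)$ counts the samples of coordinate $i$ from user $u$ up to time $t$.

For $j\ge1$, let $\alpha_j=\frac1{12}(3/4)^j$. A *request* $r$ has a coordinate $i_r$, a level $j_r$ and a deadline $t_r$. We write $\alpha_r$ for $\alpha_{j_r}$. A *schedule* is a set of at most $N$ requests in which the levels of each coordinate are $1,2,\dots,L_i$, with nondecreasing deadlines. Requests are ordered by deadline, with ties broken by level. An algorithm *meets* the schedule if
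$$\Pr\big(|\hat\mu_{t_r,i_r}-\mu_{i_r}|\le\alpha_r\big)\ge 2/3\qquad\text{for all } \mu \text{ and } r.$$

Schedules encode arbitrary nonincreasing error curves $\beta_i(t)>0$. Make level $j$ of coordinate $i$ due at the first time when $\beta_i(t)\le\alpha_j$. An algorithm attaining the curves meets this schedule. Conversely, for $A\ge1$, error at most $A\alpha_r$ from each deadline onward implies error at most $16A\beta_i(t)$ at all times.

An *instance* is a pattern together with a schedule. It is fixed independently of the sample values and the algorithm's coins. An *informed* algorithm knows the instance in advance. A *universal* algorithm learns $(u_t,i_t)$ and the requests with deadline $t$ only at time $t$.

### 2.2 Differential privacy

As in [GRST24], privacy protects the sample values, and the instance is public. Two streams with the same instance are *neighbors* if their values differ only in the samples of one user.

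**Definition 2.1.** An algorithm is user-level $\varepsilon$-DP if, for every instance and every pair of neighbors, the probabilities of any event concerning $(\hat\mu_1,\dots,\hat\mu_T)$ differ by a factor of at most $e^\varepsilon$.

The symbol $\delta\in(0,1]$ always denotes a probability of inaccuracy. All our privacy guarantees are pure, and hold for arbitrary data.

### 2.3 Voting

Our basic primitive has rounds $r=1,\dots,N$, each producing a bit $y_r\in\{\pm1\}$. In round $r$, user $u$ casts a real *vote* $\xi_{u,r}$, which is a function of that user's data and of $y_{<r}$. We assume $|\xi_{u,r}|\le c_{u,r}$ for public constants $c_{u,r}$.

The *reference process* applies the exponential mechanism [MT07] in each round:
$$\Pr{}_{\rm ref}(y_r=y\mid \text{data},y_{<r})=\frac{e^{yh_r}}{2\cosh h_r},\qquad h_r=\sum_u\xi_{u,r}.$$
By basic composition, the privacy cost to user $u$ is $O(\sum_r c_{u,r})$.

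## 3 ALGORITHM

We reach the full algorithm (Algorithm 3) in three steps.

**A naive approach: bisection by votes.** Keep an interval containing the mean. When a request arrives, let some users vote on whether the mean is above or below the midpoint, and discard a quarter of the interval accordingly.

Two things are missing. First, the term $\varepsilon\sqrt{z_u(J)}$ in (1) corresponds to charging a user $(\sum_r c_{u,r}^2)^{1/2}$ rather than $\sum_r c_{u,r}$. Second, we must decide who votes, on which samples and with what weight, without knowing who will be needed later.

**Square-root composition with pure privacy: Algorithm 1.** In the reference process, a transcript $y$ has probability
$$\Big(\sum_{\theta\in\{\pm1\}^N}\exp\Big(\sum_u\sum_r(\theta_r-y_r)\xi_{u,r}\Big)\Big)^{-1}.$$
A user enters only through one running sum for each *shadow transcript* $\theta$. We freeze each of these sums once its magnitude reaches $R$. One user can then change the expression by a factor of at most $e^{O(R)}$.

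The modified expression is no longer a probability distribution, because in round $r$ the two continuations retain only a fraction $q_r\le1$ of the mass. Halting with probability $1-q_r$ would leak information. Instead, the algorithm records the missing mass in a variable $V_r$, and becomes likely to halt only when a lot has accumulated.

> **Algorithm 1: Private voting**
>
> **Require:** $N$, $R$, $\delta$. Set $\eta=\delta/N$, $V_0=1$ and $Z_{u,0}=0$.
>
> For $r=1,\dots,N$:
>
> 1. For $\theta\in\{\pm1\}^{r-1}$, define
> $$h_r(\theta)=\sum_u\xi_{u,r}\mathbf 1\{|Z_{u,r-1}(\theta)|<R\},\qquad \pi_r(\theta)\propto\exp\Big(\sum_uZ_{u,r-1}(\theta)\Big).$$
> 2. For $y=\pm1$, let $p_r(y)=\big(1+\mathbb E_{\theta\sim\pi_r}e^{-2yh_r(\theta)}\big)^{-1}$. Set $q_r=p_r(1)+p_r(-1)$ and $V_r=q_rV_{r-1}+\eta$.
> 3. Output $y_r=y$ with probability $p_r(y)V_{r-1}/V_r$. With the remaining probability $\eta/V_r$, halt.
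> 4. For all $u$, $\theta$ and $\theta_r=\pm1$, set
> $$Z_{u,r}(\theta,\theta_r)=Z_{u,r-1}(\theta)+(\theta_r-y_r)\,\xi_{u,r}\mathbf 1\{|Z_{u,r-1}(\theta)|<R\}.$$

This gives the following guarantee (proof in Appendix B).

**Theorem 3.1.** *Suppose that $\sum_rc_{u,r}^2\le\sigma^2$ for every $u$, and that $R\ge\sigma$.*

*(a) Algorithm 1 is user-level $O(R\ln(2N/\delta))$-DP.*

*(b) Suppose that the votes $\xi_{u,r}$, over all $u$ and $r$, are computed from mutually independent pieces of data. Let $\mathcal Y\subseteq\{\pm1\}^N$, and assume that for each fixed prefix $y_{<r}$ of an element of $\mathcal Y$,*
$$\ln\mathbb E\,e^{s\xi_{u,r}}\le |s|\,b_{u,r}+\tfrac{s^2}{2}\min\{c_{u,r}^2,b_{u,r}\}\qquad\text{for all } s\in\mathbb R. \tag{2}$$
*Here the $b_{u,r}\ge0$ are constants with $\sum_rb_{u,r}\le D$ for every $u$, and $\sum_{u,r}b_{u,r}\le D_{\rm tot}$. There is an absolute constant $C_1$ such that, if $R\ge C_1\big(D+\sigma\sqrt{\ln(2+D_{\rm tot}/\delta)}\big)$, then*
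$$\Pr(\text{Algorithm 1 does not halt and } y\in\mathcal Y)\ \ge\ e^{-2\delta}\,\Pr{}_{\rm ref}(y\in\mathcal Y)^2 .$$

A user thus pays in the Euclidean norm for the size of their votes, and linearly only for their bias. These two charges correspond to the second and third terms of (1).

**Withholding and releasing by first fit: Algorithm 2.** For a set $J$ of requests, define
$$\varphi(z)=\min\{z,\varepsilon\sqrt z,\varepsilon\},\qquad z_u(J)=\sum_{r\in J}\alpha_r^2\,m_{u,i_r}(t_r),\qquad F(J)=\sum_u\varphi(z_u(J)).$$
The function $\varphi$ is nondecreasing, concave and 1-Lipschitz, with $\varphi(0)=0$.

**Definition 3.2** (Diversity condition). For $\kappa\in(0,1]$, an instance is *$\kappa$-diverse* if $F(J)\ge\kappa|J|$ for every set $J$ of requests.

Taking $J=\{r\}$ gives $\alpha_r^2T\ge\kappa$. So a $\kappa$-diverse instance has $O(d\log(2T/\kappa))$ requests.

With $C_0$ a large absolute constant, set
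$$\ell=\ln\frac{8N}{\delta},\qquad K=\lfloor\log_2N\rfloor+1,\qquad \rho=\frac{\kappa}{8K},\qquad B=\frac{C_0\ell}{\rho},\qquad g_r=\sqrt B\,\alpha_r .$$
Call a request *active* if $g_r\le1/9$. The other requests will need no work.

As in [GRST24], samples are withheld and later released in blocks. Here a release is triggered by a request. The samples are spread over $K$ *lanes*, and each request goes to the first lane that can pay for it.

> **Algorithm 2: First-fit withhold–release**
>
> Each arriving sample is withheld in an independent, uniformly random lane $k\in[K]$. Lane $k$ keeps a load $H_u^k$ for each user, initially $0$, and the potential $\Phi^k=\sum_u\varphi(H_u^k)$. Releasing a sample of user $u$ for request $r$ adds $\alpha_r^2$ to $H_u^k$.
>
> For each active request $r$, at its deadline:
>
> 1. Find the first lane $k$ in which releasing all withheld samples of coordinate $i_r$ would raise $\Phi^k$ by at least $\rho$. If there is none, $r$ is *unserved*.
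> 2. Otherwise, release these samples in order of arrival, stopping once $\Phi^k$ has risen by at least $\rho$.
> 3. Let $n_{u,r}$ be the number released from user $u$, and let $v_{u,r}$ be $B$ times the increase in $\varphi(H_u^k)$. Set $c_{u,r}=v_{u,r}/\min\{1,g_r\sqrt{n_{u,r}}\}$, with $c_{u,r}=0$ if $n_{u,r}=0$.
>
> *Informed version.* Run the above in advance. Then reset $v_{u,r}=c_{u,r}=0$ whenever $\varphi(H_u^k)$, just after request $r$, is at most $1/(4N)$ times its final value.

Algorithm 2 never reads a sample value. Put $\Gamma=1+\ln(1+1/\varepsilon)$ in the universal version, and $\Gamma=1+\ln(4N)$ in the informed version. The following is proved in Appendix C.

**Theorem 3.3.** *For every instance and every choice of lanes, $v_{u,r}\le n_{u,r}g_r^2$, and each served request has $B\rho/2\le\sum_uv_{u,r}\le2B\rho$. Moreover, each user has*
$$\sum_rv_{u,r}\le KB\varepsilon,\qquad \sum_rc_{u,r}^2\le KB\varepsilon^2(B+\Gamma).$$
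*If the instance is $\kappa$-diverse, then all active requests are served with probability at least $1-\delta/8$.*

**Continual mean estimation: Algorithm 3.** We now combine the two components.

> **Algorithm 3: Full algorithm**
>
> **Require:** $\varepsilon$, $\kappa$, $N$, $\delta$.
>
> Start Algorithm 1 with failure parameter $\delta/8$, and with the least $R$ that Theorem 3.1 allows for
> $$\sigma^2=KB\varepsilon^2(B+\Gamma),\qquad D=8KB\varepsilon,\qquad D_{\rm tot}=16NB\rho .$$
> Set $\tau_i=1/2$ for all $i$. Replace each sample, independently with probability $2/3$, by a fair bit. Its mean becomes $\nu_i=(1+\mu_i)/3$.
>
> For each active request $r$, with $i=i_r$:
>
> 1. Call Algorithm 2. Let $X_u$ be the sum of the samples released from user $u$, and draw an independent $X'_u\sim\mathrm{Bin}(n_{u,r},\tau_i)$.
> 2. Give the votes $\xi_{u,r}=c_{u,r}\,\mathrm{sign}(X_u-X_u')$ to Algorithm 1, and receive $y_r$.
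> 3. Update $\tau_i\leftarrow\tau_i+y_rg_r/2$.
>
> If a request is unserved or Algorithm 1 halts, make no further updates. At each time $t$, after processing the requests due, output $\hat\mu_{t,i}=3\tau_i-1$ projected onto $[0,1]$.

Our main upper bound is proved in Appendix D.

**Theorem 3.4.** *Algorithm 3 is user-level $\varepsilon'$-DP on every instance, where*
$$\varepsilon'=O\big(\varepsilon\,\ell^3(\ell+\sqrt\Gamma)/\kappa\big).$$
*In particular, $\varepsilon'=O(\varepsilon\ell^4/\kappa)$ for the informed version. If the instance is $\kappa$-diverse, then for every $\mu$, with probability at least $1-\delta$,*
$$|\hat\mu_{t,i_r}-\mu_{i_r}|\le 9g_r=O(\ell/\sqrt\kappa)\,\alpha_r\qquad\text{for all requests } r \text{ and all } t\ge t_r .$$

The algorithm enumerates $2^N$ shadow transcripts. For $d=1$ and constant $\kappa$, this number is polynomial in $T$.

## 4 EXTENSIONS

**Excess samples.** Let $k=\lfloor\kappa/2\varepsilon\rfloor$. For each coordinate and time, cap all counts at the $(k+1)$-st largest count. The capped counts are nondecreasing in time, so they describe a delayed stream that can be formed online. Capping changes $z_u(J)$ for at most $k|J|$ users, and hence lowers $F(J)$ by at most $\varepsilon k|J|\le\kappa|J|/2$. A $\kappa$-diverse instance therefore remains $\kappa/2$-diverse. In this sense it is optimal to ignore the excess samples of the $\Theta(1/\varepsilon)$ heaviest users.

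**Vector samples.** Suppose that in each of $m$ passes, each of $n$ users contributes a vector of $d$ independent bits. Put $N=\lceil2d\ln(2nm)\rceil$ and $\gamma=1/\sqrt n+\sqrt N/n\varepsilon$. Make every level with $\alpha_j\ge\gamma/\sqrt m$ due after pass $\lceil\gamma^2/\alpha_j^2\rceil$. Then $z_u(J)\ge\gamma^2|J|$, so the instance is 1-diverse once $n\varepsilon\ge N$.

Rescaling $\varepsilon$, we obtain for $n\varepsilon\gtrsim\ell^4N$ a pure $\varepsilon$-DP algorithm whose error in each coordinate after $M$ passes is
$$O\Big(\frac{\ell}{\sqrt{nM}}+\frac{\ell^5\sqrt{d\ln(2nm)}}{n\varepsilon\sqrt M}\Big).$$
In [GRST24], the dependence $\sqrt d$ requires approximate DP, and pure DP costs a factor $d$.

**Other sources.** A sample in $[0,1]$ can be rounded to a bit with the same mean, so the characterization applies to the class of all distributions on $[0,1]$. A mean that changes at public times is covered by treating each epoch as a coordinate.

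## 5 LOWER BOUND

**Theorem 5.1.** *If a user-level $\varepsilon$-DP algorithm, even an informed one, meets the schedule, then the instance is $\kappa_0$-diverse with $\kappa_0=1/12000$.*

*Proof.* We hide one bit in $\mu$ for each request. We then compare the real stream with one in which each bit takes effect only after its deadline.

Suppose first that all levels in $J$ are congruent modulo 5. Within a coordinate, successive values $\alpha_r$ then fall by a factor of more than 4. Let $\zeta$ be uniform on $\{0,1\}^J$, and set
$$\mu_i(\zeta)=\frac13+4\sum_{r\in J:\,i_r=i}\alpha_r\zeta_r\ \in\Big[\frac13,\frac23\Big].$$
If $\zeta_r\ne\zeta'_r$, then $|\mu_{i_r}(\zeta)-\mu_{i_r}(\zeta')|\ge\frac83\alpha_r>2\alpha_r$. Let $\hat\zeta_r$ be bit $r$ of a vector $\zeta'$ for which $\mu_{i_r}(\zeta')$ is closest to $\hat\mu_{t_r,i_r}$. Put $I_r=\mathbf 1\{\hat\zeta_r=\zeta_r\}$.

Given $\zeta$, define two product laws for the samples. Under $P$, sample $x_t$ has mean $\mu_{i_t}(\zeta)$. Under $Q$, its mean is given by the same sum restricted to requests with $t_r<t$.

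Under $P$, each $I_r$ equals 1 with probability at least $2/3$. Under $Q$, the bit $\zeta_r$ is independent of the earlier bits, the samples up to time $t_r$ and the algorithm's coins. Hence $I$ is uniform on $\{0,1\}^J$ under $Q$. Writing $H$ for entropy,
$$\mathrm{KL}(P_I\|Q_I)=|J|\ln2-H(P_I)\ge|J|\big(\ln 2-H(\mathrm{Ber}(1/3))\big)\ge|J|/18. \tag{3}$$

Now fix $\zeta$. The two means of $x_t$ differ by at most $\frac{16}3\max\{\alpha_r: r\in J,\ i_r=i_t,\ t_r\ge t\}$. By inequality (4) of Appendix A and Pinsker's inequality, the laws $P_u,Q_u$ of the samples of user $u$ satisfy
$$\mathrm{KL}(P_u\|Q_u)\le128\,z_u(J),\qquad \mathrm{TV}(P_u,Q_u)\le\min\{1,8\sqrt{z_u(J)}\}.$$
Lemma A.2 therefore bounds the divergence between the two output laws by $128F(J)$. Average over $\zeta$, apply data processing and compare with (3). This gives $F(J)\ge|J|/2304$.

Finally, any set $J$ contains at least $|J|/5$ requests with congruent levels, and $F$ is monotone. ∎

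The next two results are proved in Appendix E. The first shows that the factor $\sqrt\Gamma$ for universal algorithms cannot be replaced by any power of $\log N$.

**Theorem 5.2.** *For all sufficiently small $\varepsilon$, there is a family of instances with $N=O(\ln^2(1/\varepsilon))$ that has two properties.*

1. *Each instance is met by an informed $\varepsilon$-DP algorithm.*
2. *Let $A,A'\ge1$. If a universal $A\varepsilon$-DP algorithm meets every instance with $A'\alpha_r$ in place of $\alpha_r$, then $AA'=\Omega(\sqrt{\ln(1/\varepsilon)})$.*

For the second, define the *error* of an estimate as the infimum of those $\alpha$ such that, for every $\mu$, it is within $\alpha$ of $\mu$ with probability at least $2/3$.

**Corollary 5.3.** *Let $d=1$. There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1]$, there are arbitrarily long arrival patterns with the following property. Every $\varepsilon$-DP continual algorithm has, at some time, error at least $T^c$ times that of the best $\varepsilon$-DP single release at that time.*

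## 6 DISCUSSION

The attainable error curves of any arrival pattern are governed by one submodular function $F$. In particular, the diversity condition can be checked efficiently by minimizing $F(J)-\kappa|J|$.

Our bounds match up to powers of $\ell$, and we do not know which of these are necessary. The running time is exponential in $d$, so an efficient substitute for Algorithm 1 would be valuable. It also remains to find the corresponding condition under approximate DP, and when the arrival pattern is itself private.

## A Useful Inequalities

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the standard bound
$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}. \tag{4}$$

**Lemma A.1** ([Von10, Corollary 3.2]). *Let $f$ be a monotone submodular function with $f(\emptyset)=0$ and marginal values in $[0,1]$. If $S$ contains each element independently, then $\Pr\big(f(S)\le\frac12\mathbb Ef(S)\big)\le e^{-\mathbb Ef(S)/8}$.*

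**Lemma A.2.** *Let $\mathcal M$ be user-level $\varepsilon$-DP, and let $P=\prod_uP_u$ and $Q=\prod_uQ_u$ be laws of the data. Then the output laws satisfy*
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\sum_u\min\{\mathrm{KL}(P_u\|Q_u),\ \varepsilon\,\mathrm{TV}(P_u,Q_u)\}.$$

*Proof.* Let $S$ be the set of users for whom the second term is smaller. For $u\in S$, draw $(X_u,X_u')$ from a maximal coupling of $P_u$ and $Q_u$, independently across users. In one experiment, draw $X_{S^c}$ from $P$ and run $\mathcal M(X_S,X_{S^c})$. In the other, draw $X_{S^c}$ from $Q$ and run $\mathcal M(X'_S,X_{S^c})$.

By the chain rule and group privacy, the divergence between the two joint laws is at most
$$\sum_{u\notin S}\mathrm{KL}(P_u\|Q_u)+\varepsilon\,\mathbb E\,\big|\{u\in S:X_u\ne X_u'\}\big|.$$
Data processing finishes the proof. ∎

**Lemma A.3.** *Let $\nu,\tau\in[1/4,3/4]$ with $|\nu-\tau|\le2g$. Let $Y$ be the difference of independent $\mathrm{Bin}(k,\nu)$ and $\mathrm{Bin}(k,\tau)$ variables, where $k\ge1$. Put $\chi=kg^2$, take $0\le v\le\chi$, and set $c=v/\min\{1,\sqrt\chi\}$ and $\xi=c\,\mathrm{sign}(Y)$.*

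*(i) The variable $\xi$ satisfies (2) with $b=8v$.*

*(ii) There are absolute constants $\gamma_1,\gamma_2\in(0,1)$ such that $\mathbb Ee^{-\gamma_1\xi}\le e^{-\gamma_2v}$ if $\nu-\tau\ge g$, and $\mathbb Ee^{\gamma_1\xi}\le e^{-\gamma_2v}$ if $\tau-\nu\ge g$.*

*Proof.* (i) If $\chi>1$, then $|\xi|\le v$ and the claim is immediate. Let $\chi\le1$. The sign has mean zero when $\nu=\tau$, so (4) and Pinsker's inequality give
$$|\mathbb E\,\mathrm{sign}(Y)|\le2\,\mathrm{TV}\big(\mathrm{Bin}(k,\nu),\mathrm{Bin}(k,\tau)\big)\le8\sqrt\chi.$$
Thus $|\mathbb E\xi|\le8v$. Also $c^2=v^2/\chi\le v$. Hoeffding's lemma now gives (2).

(ii) By symmetry, assume $\nu-\tau\ge g$. The variable $Y$ is a sum of $k$ i.i.d. variables in $\{-1,0,1\}$. Negating all of them shows that
$$\Pr(Y=y)=e^{\beta y}\Pr(Y=-y),\qquad\text{where } \beta=\ln\frac{\nu(1-\tau)}{\tau(1-\nu)}\ge4g.$$
Hence $\mathbb E\,\mathrm{sign}(Y)=\mathbb E\tanh(\beta|Y|/2)$.

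We have $\mathrm{Var}\,Y\ge3k/8$ and $\mathbb E(Y-\mathbb EY)^4=O(k^2)$, so $\mathbb EY^4=O((\mathbb EY^2)^2)$. By the Paley–Zygmund inequality, $|Y|\ge\sqrt k/4$ with probability bounded below by an absolute constant. Therefore $\mathbb E\,\mathrm{sign}(Y)\ge a\min\{1,\sqrt\chi\}$ for an absolute constant $a\in(0,1]$. That is, $\mathbb E\xi\ge av$.

Take $\gamma_1=a/4$ and $\gamma_2=a^2/8$. If $\chi\le4$, then $c^2\le4v$, and Hoeffding's lemma gives
$$\ln\mathbb Ee^{-\gamma_1\xi}\le-\gamma_1av+2\gamma_1^2v=-\gamma_2v.$$
If $\chi>4$, then $c=v$, and Hoeffding's inequality gives $\Pr(Y\le0)\le e^{-\chi}$. So $\mathbb Ee^{-(\chi/2)\mathrm{sign}(Y)}\le2e^{-\chi/2}\le e^{-\chi/4}$. Jensen's inequality with exponent $2\gamma_1v/\chi\le1$ yields $\mathbb Ee^{-\gamma_1\xi}\le e^{-\gamma_1v/2}\le e^{-\gamma_2v}$. ∎

## B Private voting: Proof of Theorem 3.1

Let $W_r=\sum_{\theta\in\{\pm1\}^r}\exp(\sum_uZ_{u,r}(\theta))$, so that $W_0=1$. Summing over $\theta_r$ gives $W_r=W_{r-1}/p_r(y_r)$. For fixed data, the probabilities in Step 3 therefore telescope:
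$$\Pr(y_1,\dots,y_r)=\frac1{V_rW_r},\qquad \Pr(y_1,\dots,y_{r-1},\text{halt})=\frac{\eta}{V_rV_{r-1}W_{r-1}}. \tag{5}$$

Next we compute $q_r$. Let $\theta,\theta'$ be independent draws from $\pi_r$. Put $Y=h_r(\theta)-h_r(\theta')$ and $a_\pm=\mathbb Ee^{\mp2h_r(\theta)}$. Then $a_+a_-=1+2\,\mathbb E\sinh^2Y$ and $2+a_++a_-=4\,\mathbb E\cosh^2h_r(\theta)$. Hence
$$\frac1{q_r}=\frac{(1+a_+)(1+a_-)}{2+a_++a_-}=1+Q_r,\qquad Q_r=\frac{\mathbb E\sinh^2Y}{2\,\mathbb E\cosh^2h_r(\theta)}. \tag{6}$$
In particular, $q_r\le1$ and $\eta\le V_r\le1+\delta$.

**Privacy.** Fix a transcript and change the data of one user. Write $c_r$ for that user's bounds, so that $\sum_rc_r^2\le R^2$.

The sums $Z_{u,r}$ of the other users do not change, and $|Z_{u,r}|\le3R$ always. So each exponent $\sum_uZ_{u,r}(\theta)$ changes by at most $6R$, and therefore so does $\ln W_r$. Each $h_r(\theta)$ changes by at most $2c_r$. By (5), it remains to control $\ln V_r$.

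Interpolate all the exponents and all the values $h_r(\theta)$ linearly between the two data sets, using one parameter in $[0,1]$. Define $\pi_r$, $q_r$ and $V_r$ along the path by the same formulas. Then (6) and the bounds on $V_r$ remain valid. A dot denotes the derivative along the path.

*One round.* We have $|\dot\pi_r|\le12R\,\pi_r$, $|\dot h_r|\le2c_r$ and $|\dot Y|\le4c_r$. Let $A_1$ and $A_2\ge2$ be the numerator and denominator of $Q_r$. Using $\cosh Y\le1+|\sinh Y|$ and the Cauchy–Schwarz inequality,
$$|\dot A_1|\le24RA_1+8c_r\big(A_1+\sqrt{A_1}\big),\qquad|\dot A_2|\le(12R+4c_r)A_2 .$$
Since $c_r\le R$, it follows that $|\dot Q_r|\le48RQ_r+8c_r\sqrt{Q_r}$. Put $\Delta_r=\ln(1+Q_r)$. As $Q_r/(1+Q_r)\le\Delta_r$, we get
$$|\dot\Delta_r|\le48R\Delta_r+8c_r\sqrt{\Delta_r}.$$

*All rounds.* Fix $r$, and let $E_s=\sum_{s<k\le r}\Delta_k$ for $0\le s\le r$. By Cauchy–Schwarz,
$$|\dot E_s|\le48RE_s+8R\sqrt{E_s}\le52RE_s+4R.$$
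Unrolling the recursion gives $V_r=\sum_{s=0}^r\eta_se^{-E_s}$, where $\eta_0=1$ and $\eta_s=\eta$ for $s\ge1$. The weights $w_s=\eta_se^{-E_s}/V_r$ sum to one. By Jensen's inequality,
$$\sum_sw_sE_s\le\ln\sum_sw_se^{E_s}=\ln\frac{1+r\eta}{V_r}\le\ln\frac{2N}\delta .$$
Therefore $|\dot V_r|/V_r\le\sum_sw_s|\dot E_s|\le4R+52R\ln(2N/\delta)$. Integrating along the path and using (5) proves (a).

**Utility.** Redefine all votes to be zero after any prefix that does not extend to an element of $\mathcal Y$. This changes the probability of no $y\in\mathcal Y$ in either process, and it makes (2) hold for every prefix.

*A joint process.* Run the reference process. In round $r$, also draw $\theta_r$ independently from the same conditional law as $y_r$. Let $\mathcal F_r$ be generated by $y_{\le r}$, $\theta_{\le r}$ and the data used in the first $r$ rounds.

Given $\mathcal F_{r-1}$, the votes of round $r$ are independent and satisfy (2). Given the votes as well, $\theta_r-y_r$ is symmetric and lies in $[-2,2]$. So the conditional mean of $e^{(\theta_r-y_r)X}$ is at most $\cosh2X$, for any $X$ determined by $\mathcal F_{r-1}$ and the votes. Thus, for $\mathcal F_{r-1}$-measurable coefficients $\lambda_u$,
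$$\mathbb E\Big[e^{(\theta_r-y_r)\sum_u\lambda_u\xi_{u,r}}\,\Big|\,\mathcal F_{r-1}\Big]\le\exp\sum_u\Big(2|\lambda_u|b_{u,r}+2\lambda_u^2\min\{c_{u,r}^2,b_{u,r}\}\Big). \tag{7}$$

*Few users freeze.* Call $u$ *frozen in round $r$* if $|Z_{u,r-1}(\theta_{<r})|\ge R$. Let $U=\{u:|Z_{u,N}(\theta)|\ge R\}$, which contains every user who is ever frozen. Put $\bar\sigma^2=\min\{\sigma^2,D\}$.

Fix a set $S$ of users, signs $(\varsigma_u)_{u\in S}$ and $\lambda>0$. Apply (7) in each round, with $\lambda_u=\lambda\varsigma_u$ for unfrozen $u\in S$ and $\lambda_u=0$ otherwise. This gives
$$\mathbb E\exp\Big(\lambda\sum_{u\in S}\varsigma_uZ_{u,N}\Big)\le\exp\big(|S|(2\lambda D+2\lambda^2\bar\sigma^2)\big).$$
Take $\lambda=R/(8\bar\sigma^2)$ and use $R\ge4D$. Markov's inequality and a union bound over the signs give
$$\Pr(S\subseteq U)\le p^{|S|},\qquad p=2e^{-R^2/(32\bar\sigma^2)}. \tag{8}$$
Since $R^2/\bar\sigma^2\ge C_1^2\big(D+\ln(2+D_{\rm tot}/\delta)\big)$, we have $12pe^{12D}D_{\rm tot}\le\delta$ when $C_1$ is large.

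*Comparing the two processes.* Let $X_r$ be the sum of the votes of the users frozen in round $r$. Put $G=W_N\Pr_{\rm ref}(y\mid\text{data})$. Given the data and $y$, the bits $\theta_r$ are independent with probabilities $e^{\theta_rh_r}/(2\cosh h_r)$. Also, $\sum_uZ_{u,N}(\theta)=\sum_r(\theta_r-y_r)(h_r-X_r)$. Therefore
$$G=\mathbb E\Big[e^{-\sum_r(\theta_r-y_r)X_r}\,\Big|\,\text{data},y\Big].$$

Apply (7) with $\lambda_u=-2$ for frozen users and $\lambda_u=0$ otherwise. This gives
$$\mathbb E\exp\Big(-2\sum_r(\theta_r-y_r)X_r-12\sum_r\sum_{u\text{ frozen in round }r}b_{u,r}\Big)\le1.$$
Write $b_u=\sum_rb_{u,r}$. By Cauchy–Schwarz and then (8),
$$(\mathbb EG)^2\le\mathbb E\prod_{u\in U}e^{12b_u}=\sum_S\Pr(S\subseteq U)\prod_{u\in S}(e^{12b_u}-1)\le\prod_u\big(1+12pe^{12D}b_u\big)\le e^\delta .$$

By (5), for fixed data, Algorithm 1 outputs $y$ with probability at least $\Pr_{\rm ref}(y\mid\text{data})/((1+\delta)G)$. A last application of Cauchy–Schwarz gives
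$$\Pr(\text{no halt},\ y\in\mathcal Y)\ge e^{-\delta}\,\mathbb E_{\rm ref}\frac{\mathbf 1_{\mathcal Y}}G\ge e^{-\delta}\,\frac{\Pr_{\rm ref}(\mathcal Y)^2}{\mathbb EG}\ge e^{-2\delta}\Pr{}_{\rm ref}(\mathcal Y)^2 .$$
This proves (b). ∎

## C First-fit withhold–release: Proof of Theorem 3.3

**Budgets.** Fix a lane and a user. For a request served in this lane, let $\Delta H$ and $\Delta\varphi$ be the increases in $H_u^k$ and $\varphi(H_u^k)$. Then
$$v_{u,r}=B\Delta\varphi\le B\Delta H=n_{u,r}g_r^2.$$
One sample raises $\Phi^k$ by at most $\alpha_r^2\le1/B\le\rho$. So each served request raises $\Phi^k$ by an amount in $[\rho,2\rho]$.

Since $\varphi\le\varepsilon$, the user's values $v_{u,r}$ in this lane sum to at most $B\varepsilon$. When $\Delta H>0$,
$$c_{u,r}^2\le v_{u,r}^2+B\,\frac{(\Delta\varphi)^2}{\Delta H}.$$
The first terms sum to at most $B^2\varepsilon^2$. For the second terms, Cauchy–Schwarz gives
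$$\sum\frac{(\Delta\varphi)^2}{\Delta H}\le\int_0^\infty\varphi'(z)^2\,dz .$$
The integral equals $\varepsilon^2\big(1+\frac12\ln\frac1\varepsilon\big)$ if $\varepsilon\le1$, and equals $\varepsilon$ if $\varepsilon>1$. In both cases it is at most $\varepsilon^2\Gamma$. Summing over the $K$ lanes proves the bounds for the universal version.

*Informed version.* In each lane, a user's reset steps form an initial segment. So the total value removed from a lane is at most $B/(4N)$ times its final potential, which is at most $2\rho N$. Each served request therefore keeps value at least $B\rho/2$.

The first step that a user keeps has $\Delta\varphi\le\varphi(\Delta H)\le\varepsilon\sqrt{\Delta H}$. Over the remaining steps, $\varphi$ grows by a factor of at most $4N$. Since $\varphi'(z)\le\varphi(z)/z\le\varepsilon^2/\varphi(z)$, these steps contribute at most $\varepsilon^2\int\varphi'/\varphi\le\varepsilon^2\ln(4N)$. Again $\sum(\Delta\varphi)^2/\Delta H\le\varepsilon^2\Gamma$.

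**Every lane is diverse.** Let $J$ be a set of active requests. Let $z_u^k(J)$ and $F^k(J)$ be computed from the samples of lane $k$ alone. Since $\varphi$ is subadditive, $\sum_kF^k(J)\ge F(J)$. By symmetry,
$$\mathbb EF^k(J)\ge\kappa|J|/K=8\rho|J|.$$

As a function of the set of samples in lane $k$, the quantity $BF^k(J)$ is a sum of nondecreasing concave functions of nonnegative linear functions. It is therefore monotone and submodular. Its marginal values are at most the sum of $g_r^2$ over the active levels of one coordinate, which is less than 1. Lemma A.1 gives
$$\Pr\big(F^k(J)<4\rho|J|\big)\le e^{-B\rho|J|}=e^{-C_0\ell|J|}.$$
There are at most $N^s$ sets of size $s$, and $K\le N$. By a union bound, with probability at least $1-\delta/8$,
$$F^k(J)\ge4\rho|J|\qquad\text{for all lanes } k \text{ and all sets } J \text{ of active requests}. \tag{9}$$

**Every lane serves half of what it is offered.** Assume (9), and fix a lane $k$. Among the active requests not served by earlier lanes, let $J_+$ be those it serves and $J_-$ those it rejects. Let $H_u$ be the final load of user $u$ in this lane.

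For $r\in J_-$, let $H_{u,r}\le H_u$ be the load at the moment of rejection. Let $a_{u,r}$ be $\alpha_r^2$ times the number of samples of coordinate $i_r$ from user $u$ then withheld in the lane. Rejection means that
$$\sum_u\big[\varphi(H_{u,r}+a_{u,r})-\varphi(H_{u,r})\big]<\rho .$$

Consider a sample of coordinate $i_r$ that entered the lane by time $t_r$. Either it was still withheld when $r$ was rejected, or it had been released for a request of lower level. Since $\sum_{j\ge1}(9/16)^j=9/7$,
$$z_u^k(J_-)\le\tfrac97H_u+\sum_{r\in J_-}a_{u,r}.$$
By concavity,
$$\varphi(z_u^k(J_-))\le\tfrac97\varphi(H_u)+\sum_{r\in J_-}\big[\varphi(H_{u,r}+a_{u,r})-\varphi(H_{u,r})\big].$$
Sum over $u$, and use (9) together with $\sum_u\varphi(H_u)\le2\rho|J_+|$. This gives
$$4\rho|J_-|\le\tfrac{18}7\rho|J_+|+\rho|J_-|,$$
so $|J_-|\le|J_+|$. After $K$ lanes, at most $N2^{-K}<1$ requests remain. ∎

## D Full algorithm: Proof of Theorem 3.4

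If there are fewer than $N$ active requests, we append rounds with zero votes for the analysis.

**Privacy.** Condition on the lanes, on the coins used to replace samples, and on uniform variables from which the $X'_u$ are generated. All of these are independent of the data. Each vote is then a function of one user's samples and the earlier bits.

By Theorem 3.3, the hypothesis of Theorem 3.1(a) holds on every instance. The estimates are functions of the instance, the lanes and the transcript of Algorithm 1. Since $K=O(\ell)$ and $B=O(\ell^2/\kappa)$,
$$R=O(D+\sigma\sqrt\ell)=O\big(\varepsilon\ell^2(\ell+\sqrt\Gamma)/\kappa\big).$$
The algorithm is $O(R\ell)$-DP, as claimed.

**Utility.** Condition on a choice of lanes for which all active requests are served. The released blocks are then fixed and disjoint, so the votes use independent pieces of data.

Call round $r$ a *mistake* if $y_r(\nu_i-\tau_i)<-g_r$, where $i=i_r$ and $\tau_i$ is the value before the update. Let $\mathcal Y$ be the set of transcripts without mistakes.

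*No mistakes implies accuracy.* Level 1 is inactive because $B$ is large. So the first active level of a coordinate has $1/12<g_r\le1/9$. The total movement of $\tau_i$ is at most $2/9$, and hence $\tau_i\in[1/4,3/4]$ always.

Before the first active request of coordinate $i$, we have $|\nu_i-\tau_i|\le1/6\le2g_r$. If $|\nu_i-\tau_i|\le2g_r$ and round $r$ is not a mistake, then afterwards $|\nu_i-\tau_i|\le\frac32g_r$. This is twice the value of $g$ at the next level. By induction, both bounds hold along every transcript in $\mathcal Y$.

So the error from time $t_r$ onward is at most $\frac92g_r$ for an active request. For an inactive request it is at most $1\le9g_r$.

*The reference process makes no mistakes.* Fix a prefix without mistakes, and suppose that $\nu_i-\tau_i>g_r$. By Lemma A.3(ii) and Theorem 3.3,
$$\Pr{}_{\rm ref}(y_r=-1\mid y_{<r})=\mathbb E\frac1{1+e^{2h_r}}\le\mathbb Ee^{-\gamma_1h_r}\le e^{-\gamma_2\sum_uv_{u,r}}\le e^{-\gamma_2C_0\ell/2}.$$
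The case $\nu_i-\tau_i<-g_r$ is symmetric, and otherwise no mistake is possible. For large $C_0$, a union bound gives $\Pr_{\rm ref}(\mathcal Y)\ge1-\delta/8$.

*Final guarantee.* By Lemma A.3(i), condition (2) holds along $\mathcal Y$ with $b_{u,r}=8v_{u,r}$. By Theorem 3.3, the values of $D$ and $D_{\rm tot}$ in Algorithm 3 are valid. Theorem 3.1(b) shows that Algorithm 1 completes a transcript in $\mathcal Y$ with probability at least
$$e^{-\delta/4}(1-\delta/8)^2\ge1-\delta/2.$$
The lanes fail with probability at most $\delta/8$, so the total failure probability is at most $\delta$. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.2

**The instances.** Let $d=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$, and let $n$ be the power of two in $(1/(2\varepsilon^2),1/\varepsilon^2]$. An instance is specified by a chain
$$[n]=U_1\supset\dots\supset U_{d+1},\qquad |U_i|=n_i=n2^{1-i}.$$
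In phase $i\le d$, each user in $U_i$ contributes one sample of coordinate $i$. At the end of the phase, all levels of coordinate $i$ with $\alpha_j\ge\beta_i:=10/(\varepsilon n_i)$ are due. We have $10\varepsilon\le\beta_i\le10\sqrt\varepsilon$, so $N=O(\ln^2(1/\varepsilon))$.

**Informed algorithms.** In phase $i$, release the average over $U_i\setminus U_{i+1}$ with Laplace noise of scale $2/(\varepsilon n_i)$. These groups are disjoint, so the algorithm is $\varepsilon$-DP. Since $n_i\le1/\varepsilon^2$, the variance is at most $9/(\varepsilon n_i)^2$. By Chebyshev's inequality, the schedule is met.

**Universal algorithms.** We may assume $AA'\le\sqrt d$. For small $\varepsilon$, this gives $A\varepsilon\le1$ and $e_i:=\frac43A'\beta_i\le1/24$. The estimate $\hat\mu_i$ at the end of phase $i$ is within $e_i$ of $\mu_i$ with probability at least $2/3$.

Choose the chain uniformly at random, and choose the $\mu_i$ independently and uniformly in $[1/4,3/4]$. Let $x_{u,i}$ be the sample of user $u$ in phase $i$. Let $f_i$ be the projection of $(\hat\mu_i-\mu_i)/(2e_i)$ onto $[-1,1]$, and put
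$$s_{u,i}=\frac{x_{u,i}-\mu_i}{\mu_i(1-\mu_i)}.$$

Condition on $U_1,\dots,U_i$ and on the other means. The function $\mu_i\mapsto\mathbb E[f_i\mid\mu_i]$ is Lipschitz. Almost everywhere, its derivative is
$$\mathbb E\Big[f_i\sum_{u\in U_i}s_{u,i}\,\Big|\,\mu_i\Big]-\frac{\Pr(|\hat\mu_i-\mu_i|<2e_i\mid\mu_i)}{2e_i}.$$
Since $|f_i|\le1$, the average of this derivative over $[1/4,3/4]$ is at least $-4$. Hence
$$\mathbb E\Big[f_i\sum_{u\in U_i}s_{u,i}\Big]\ge\frac1{3e_i}-4\ge\frac1{6e_i}=\frac{\varepsilon n_i}{80A'} .$$

Let $u^*$ be uniform in $U_{d+1}$. The algorithm is universal, so given the means and everything up to the end of phase $i$, the user $u^*$ is uniform in $U_i$. Writing $s=(s_{u^*,i})_{i\le d}$, we obtain
$$\mathbb E\langle f,s\rangle\ge\frac{d\varepsilon}{80A'}.$$

For an upper bound, condition on the chain, $u^*$, $\mu$ and the other users' samples. The coordinates of $s$ are independent, with mean zero and variance at most $16/3$. Let $P_s$ be the law of $f$ given $s$, and let $\bar P=\mathbb E_sP_s$. Privacy gives $|dP_s/d\bar P-1|\le e^{A\varepsilon}-1\le2A\varepsilon$. Therefore
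$$\mathbb E\langle f,s\rangle=\mathbb E_{f\sim\bar P}\,\mathbb E_s\Big[\Big(\frac{dP_s}{d\bar P}(f)-1\Big)\langle f,s\rangle\Big]\le2A\varepsilon\sqrt{16d/3}\le5A\varepsilon\sqrt d .$$
Comparing the two bounds gives $AA'\ge\sqrt d/400$. ∎

### E.2 Proof of Corollary 5.3

**The pattern.** Let $C$ be a large absolute constant, let $P=\lceil2C/\kappa_0\rceil$, and let $k$ be a large integer. Put $\lambda=(4/3)^k$ and $a_p=\lambda^{-3p}$. There are $n_0=\lceil Ck/\varepsilon\rceil$ *heavy* users.

In phase $p\in[P]$, first $\lceil C/(\varepsilon a_{p-1}^2)\rceil$ new *light* users contribute one sample each. Then each heavy user raises their count to $\lceil C/a_p^2\rceil$. Let $T_p$ be the time at which the phase ends. For large $k$, the total length satisfies $T\le\lambda^{7P}$.

**Single release at time $T_p$.** The Laplace mechanism, applied to the newest light users, locates $\mu$ within $a_{p-1}$ with probability at least $0.9$. Cover the resulting interval by a grid of spacing $a_p$, which has $O(\lambda^3)$ points. Score each point by the number of heavy users whose average lies within $a_p$ of it. Select a point with probability proportional to $e^{\varepsilon\cdot\text{score}/2}$. The two steps use disjoint users, so the release is $\varepsilon$-DP.

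By the Chebyshev and Markov inequalities, with probability at least $0.9$, at least two thirds of the heavy users have averages within $a_p/2$ of $\mu$. Then some grid point has score at least $2n_0/3$. Every point farther than $3a_p/2$ from $\mu$ has score at most $n_0/3$, and such a point is selected with probability $O(\lambda^3)e^{-\varepsilon n_0/6}\le0.1$. So the error is at most $3a_p/2$.

**Continual release.** Suppose that an $\varepsilon$-DP algorithm has error less than $\alpha_{(3p-1)k}=\lambda a_p/12$ at every time $T_p$. It then meets the schedule in which level $j\le(3P-1)k$ is due at the first $T_p$ with $j\le(3p-1)k$.

Let $J$ consist of the levels with $(3p-2)k<j\le(3p-1)k$ for some $p\in[P]$, so that $|J|=Pk$. The heavy users contribute at most $\varepsilon n_0\le Ck+1$ to $F(J)$. Using $\varphi(z)\le z$, the light users contribute at most
$$\sum_{p=1}^PO\Big(\frac{1}{\varepsilon a_{p-1}^2}\Big)\sum_{j>(3p-2)k}\alpha_j^2=O\Big(\frac{P}{\varepsilon\lambda^2}\Big).$$
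For large $k$, we get $F(J)<2Ck\le\kappa_0|J|$, which contradicts Theorem 5.1.

At some time $T_p$, the ratio of the two errors is therefore at least $\lambda/18$. For large $k$, this exceeds $T^{1/(8P)}$. ∎
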